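# On the optimal configuration of difference-based variance estimators in nonparametric regression when the length is prescribed

Claude

*Autonomous unpublished manuscript*

**Summary.** On a regular $d$-dimensional grid of $N$ points, and for sufficiently smooth signals, a suitably bias-corrected difference estimator of the noise variance has mean squared error $\sigma^4N^{-1}\{\gamma_4-1+\Delta+o(1)\}$. The excess $\Delta$ is the price of not knowing the signal. It has been stated that the smallest excess for total length $r$ is $1/r$, attained on straight lines. We show that this is false for every $r\ge3$. The true infimum is $(4+o(1))/r^2$ as $r\to\infty$, in every dimension and for every fixed order of bias correction. Seven difference schemes attain the constant, two attain the order, and a single scheme attains the order up to a factor $\log^2r$. If the weights may vary with location, the law persists when $r$ grows with $N$. For signals with $k>d/4$ bounded derivatives and $\alpha=(4k-d)/(4k+d)$, the minimax excess over such estimators is $(4+o(1))/r^2$ when $r\to\infty$ and $r^2=o(N^\alpha)$. It is of order $N^{-\alpha}$ once $r^2$ is at least of order $N^\alpha$.

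## 1. Introduction

In the regression model

$$Y_x=g(x/n)+\varepsilon_x,\qquad x\in\Lambda=\{1,\dots,n\}^d,\quad N=n^d, \tag{1}$$

an estimate of the noise variance $\sigma^2>0$ is needed to select a smoothing parameter or to assess the accuracy of a reconstruction of $g$. Throughout, the errors are independent and identically distributed with mean zero. We put $\gamma_p=\sigma^{-p}E[\varepsilon_x^p]$ and assume $1<\gamma_4<\infty$.

The simplest estimators average squared contrasts of a few observations. They originate with von Neumann (1941) and were developed by Rice (1984), Gasser et al. (1986) and Seifert et al. (1993), among others. When their bias is negligible, their mean squared error is

$$MSE[\hat\sigma^2]=\frac{\sigma^4}{N}(\gamma_4-1+\Delta)+o(N^{-1}). \tag{2}$$

The value $\Delta=0$ belongs to the average of the unobservable squared errors. We call $\Delta$ the *excess*.

The basic design question is how small $\Delta$ can be when the number of observations entering the contrasts is limited. Hall et al. (1990) found the minimum $1/r$ for a contrast of $r+1$ consecutive observations on a line. Hall et al. (1991) compared planar configurations and recommended averaging linear ones over several directions. Munk et al. (2005) treated arbitrary $d$ and showed that for $d\ge4$ the contrasts must also annihilate polynomials. Their Theorem 6 asserts, for $d=2,3$, that $1/r$ is the minimum over *all* configurations of total length $r$. Their Remark 3 leaves open the role of the number $L$ of contrasts.

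Other work on the choice of weights concerns consecutive observations (Dette et al. (1998); Dai et al. (2017, 2022)). Efficient estimators are obtained by letting the window grow (Hall and Marron (1990); Tong and Wang (2005)). Minimax rates have been studied by Spokoiny (2002) and Cai et al. (2009) for grids, and by Shen et al. (2020), Aronow and Lopatto (2026) and Dobriban et al. (2026) for random designs. These results do not determine the efficiency attainable with a given length, and we know of no earlier improvement on $1/r$.

We show that the correct answer is asymptotically $4/r^2$, whatever the dimension and the fixed order of bias correction (Theorem 3). The improvement does not depend on combining several contrasts: a single one, supported on three lines through a point, has excess $O(\log^2r/r^2)$ (Theorem 4).

First-order optimality can conceal a large bias, as Dette et al. (1998) and Munk et al. (2005) stress. We therefore also study the worst-case finite sample risk, allowing the weights to depend on location. The law $4/r^2$ then holds until it reaches the order of the second term in the risk of a kernel estimator (Theorem 5). To match that order, a length proportional to the *square root* of the number of points in the kernel window is necessary and sufficient.

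The source of the gain is that $r$ points can have of order $r^2$ distinct differences. This is familiar in antenna design (Mills and Little (1953); Pal and Vaidyanathan (2010)). The difficulty here is that weights of equal sign also create positive autocorrelations, which have to be cancelled almost exactly at little cost in length.

Section 2 recalls the classical theory and gives a counterexample with four points. Sections 3 and 4 contain the main results. The proofs are collected in the Appendix.

## 2. Difference estimators on straight lines

We use the class of Munk et al. (2005, Definition 2), with non-negative mixing weights.

**Definition 1.** *A difference scheme on a finite set $J\subset\mathbb Z^d$ is a real vector $(w_j)_{j\in J}$ with $\sum w_j=0$ and $\sum w_j^2=1$. Its length is $\#J-1$. It has order $k$ if $\sum w_jp(j)=0$ for all polynomials $p$ of degree less than $k$. A difference estimator is*

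$$\hat\sigma^2=\sum_{l=1}^L\frac{\mu_l}{\#R_l}\sum_{x\in R_l}\Big(\sum_{j\in J_l}w^{(l)}_jY_{x+j}\Big)^2,\qquad R_l=\{x:x+J_l\subset\Lambda\},$$

*where $w^{(l)}$ is a scheme of length $r_l$ on $J_l$, $\mu_l\ge0$ and $\sum\mu_l=1$. Its length is $r=\sum r_l$. It has order $k$ if all its schemes do.*

Translating $J_l$ does not change the estimator. Define

$$a_v=\sum_l\mu_l\sum_jw_j^{(l)}w_{j+v}^{(l)}\quad(v\in\mathbb Z^d),\qquad \Delta=2\sum_{v\ne0}a_v^2 .$$

Let $\mathcal G_k$ consist of the functions in $C^{(k)}[0,1]^d$ whose partial derivatives of order $k$ are bounded by one. The finite sample excess is

$$\Delta_N(\hat\sigma^2,g)=N\sigma^{-4}MSE[\hat\sigma^2]-(\gamma_4-1).$$

The next statement is a version of Theorems 3 and 5 of Munk et al. (2005).

**THEOREM 1.** *If $k>d/4$, every fixed difference estimator of order $k$ satisfies $\Delta_N(\hat\sigma^2,g)=\Delta+O(n^{-1})$, uniformly in $g\in\mathcal G_k$.*

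**THEOREM 2.** (Hall et al. (1990); Munk et al. (2005)). *Among difference estimators of length $r$ in which every $J_l$ is a segment $\{0,s_l,\dots,r_ls_l\}$, $s_l\in\mathbb Z^d\setminus\{0\}$, the smallest excess is $1/r$.*

Theorem 6 of Munk et al. (2005) makes this assertion without the restriction to segments. Its proof writes each scheme as a band matrix with $r_l+1$ consecutive entries, which presupposes that at most $2r$ non-zero lags occur. The restriction cannot be dropped.

**EXAMPLE 1.** Put the weights $(1,3,-2,-2)/\sqrt{18}$ on the points $0,2,3,4$ of a coordinate axis. Then $L=1$, $r=3$ and $(a_1,a_2,a_3,a_4)=-(2,3,2,2)/18$. Hence

$$\Delta=7/27<1/3 .$$

This is a rounded version of the optimal scheme of length four of Hall et al. (1990), whose second weight happens to be almost zero.

When two estimators with disjoint sets of non-zero lags are mixed optimally, the reciprocals of their excesses add. Mixing with an optimal segment of length $r-3$ and step $5$ therefore gives $\Delta=1/(r+6/7)$ for every $r>3$. For $r\le2$ the value $1/r$ is correct, as shown in the Appendix.

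## 3. General configurations

For $\theta\in(-\pi,\pi]^d$ put $Q_l(\theta)=\mu_l^{1/2}\sum_jw_j^{(l)}e^{i\langle j,\theta\rangle}$. With norms taken under the uniform probability measure,

$$h:=\sum_l|Q_l|^2=\sum_va_ve^{i\langle v,\theta\rangle},\qquad \Delta=2\|h-1\|_2^2. \tag{3}$$

Conversely, any trigonometric polynomials $Q_l$ with real coefficients, $Q_l(0)=0$ and $\sum\|Q_l\|_2^2=1$ define a difference estimator. It has order $k$ if every $Q_l(\theta)=O(|\theta|^k)$.

We use the Fejér–Riesz theorem (Szegő (1975), Section 1.2): a non-negative cosine polynomial of degree $q$ equals $|\sum_{j=0}^qc_je^{ijt}|^2$ with real $c_j$. We also use the identity

$$1-\operatorname{Re}(A\bar B)=\tfrac12|A-B|^2+\tfrac12(1-|A|^2)+\tfrac12(1-|B|^2). \tag{4}$$

If $A$ and $B$ have $m$ terms each and depend on different coordinates, the left side has of order $m^2$ lags. The first square on the right has only $2m$ weights.

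**EXAMPLE 2.** (The case $d=2$). Let $m\ge2$, $D_m(t)=m^{-1}\sum_{j=1}^me^{ijt}$ and

$$f(t)=m^2\{1-|D_m(t)|^2\}+\sum_{0<|j|<m}(1-\cos jt)\ \ge0 .$$

With $\nu=2m^2+4(m-1)$, define

$$\nu h(\theta)=m^2|D_m(\theta_1)-D_m(\theta_2)|^2+f(\theta_1)+f(\theta_2).$$

The first term compares a row mean with a column mean. Each of the other two is the squared modulus of a scheme of length $m-1$. Thus $L=3$ and $r=4m-3$. Expanding gives $a_0=1$, $a_v=-1/\nu$ at $\nu$ lags, and $a_v=0$ elsewhere. Therefore

$$\Delta=\frac1{m^2+2m-2}\sim\frac{16}{r^2}.$$

Let $\Delta_{L,k}(r)$ be the infimum of the excess over difference estimators of order $k$ with at most $L$ schemes and length at most $r$.

**THEOREM 3.** *There is an absolute constant $C$ such that the following hold for all $d,k\ge1$.*

*(a) Every difference estimator of length $r$ satisfies*
$$\Delta\ge\frac4{\sum_l(r_l+1)^2}\ge\frac4{(r+1)^2}.$$

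*(b) If $L\ge7$ and $r'=r-7(k-1)\ge72$, then $\Delta_{L,k}(r)\le(\sqrt{r'/2}-5)^{-4}$. Consequently*
$$\Delta_{L,k}(r)=\frac{4+o(1)}{r^2}\qquad\text{as }r/k\to\infty .$$

*(c) If $L\ge2$ and $r\ge4k$, then $\Delta_{L,k}(r)\le C/r^2$.*

*(d) If $r\ge2k$, then $\Delta_{1,k}(r)\le C(\log r)^2/r^2$.*

**REMARK 1.** Since $\sum(r_l+1)^2\le r\max_lr_l+3r$, an asymptotically optimal estimator must spend all but $o(r)$ of its length on one scheme. Dividing the length evenly among several schemes is never asymptotically optimal. In our construction the long scheme compares two means, and six schemes of length $O(\sqrt r)$ cancel its positive autocorrelations.

**REMARK 2.** By Theorem 1, dimension $d$ calls for $k=\lfloor d/4\rfloor+1$. The binomial scheme used for this purpose by Munk et al. (2005) has length $k$ and excess $2\binom{4k}{2k}\binom{2k}k^{-2}-2\sim\sqrt{2\pi k}$. Part (c) gives excess $O(k^{-2})$ with length $4k$. These are first-order statements. The proof raises the order by placing tiny weights at remote points, so the remainder in Theorem 1 may have a large constant. Section 4 takes the bias into account.

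For a single scheme, $h$ is one squared modulus and (4) is not available. A different construction works, for any order and without remote points.

**THEOREM 4.** *Let $d=2$ and $k\ge1$. For every sufficiently large $q$ there is a single difference scheme of order $k$ on the star*

$$J=\{(j,0),(0,j),(j,j):|j|\le q\},$$

*of length $r=6q$, with $\Delta\le C_k(\log r)^2/r^2$.*

For $d>2$ the same scheme can be placed in a coordinate plane.

## 4. A comparison for finite samples

### 4.1. Kernel estimators

Let $k>d/4$ and $\alpha=(4k-d)/(4k+d)$. For smooth signals, a kernel estimator of order $k$ with optimal bandwidth has excess of order $N^{-\alpha}$, and its window contains of order $N^\alpha$ observations (Munk et al. (2005), Theorem 7 and Remark 4).

To compare difference estimators with this, we let $r$ grow with $N$. We also let the schemes depend on location, as they do for irregular designs in Gasser et al. (1986). This avoids a loss at the edge of the grid.

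**Definition 2.** *A local difference estimator is $\hat\sigma^2=\sum_{x\in\Lambda}\sum_l\langle w^{(x,l)},Y\rangle^2$, where each $w^{(x,l)}\in\mathbb R^\Lambda\setminus\{0\}$ has sum zero and $\sum_{x,l}\|w^{(x,l)}\|^2=1$. Its length is $\max_x\sum_l(\#\operatorname{supp}w^{(x,l)}-1)$.*

This includes Definition 1. Put

$$\Delta_N^*(r)=\inf_{\hat\sigma^2}\sup_{g\in\mathcal G_k}\Delta_N(\hat\sigma^2,g),$$

where the infimum is over local difference estimators of length at most $r$. In this section constants may depend on $d,k,\sigma,\gamma_3,\gamma_4$.

**THEOREM 5.** *Let $k>d/4$. There is $c>0$, and for every $\eta>0$ there are $r_\eta$ and $C_\eta$, such that for all $n>k$ and $r\ge r_\eta$,*

$$\max\Big\{\frac4{(r+1)^2},\,cN^{-\alpha}\Big\}\ \le\ \Delta_N^*(r)\ \le\ \frac{4+\eta}{r^2}+C_\eta N^{-\alpha}.$$

Thus $r^2\Delta_N^*(r)\to4$ whenever $r\to\infty$ and $r^2=o(N^\alpha)$. The order $N^{-\alpha}$ is reached if and only if $r$ is at least of order $N^{\alpha/2}$.

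The proof selects some weights at random. The following explicit estimator attains the same order. Given an integer $M$, cut each axis into long intervals of $M^2$ to $2M^2$ points. Partition every long interval in two ways: into short intervals of $M$ to $2M$ points, and into residue classes modulo $M$. Taking products over the axes gives two partitions of $\Lambda$. Let $P_1$ and $P_2$ be the least squares projections onto functions which, on each cell of the respective partition, are polynomials of degree less than $k$ in each variable. Set

$$\hat\sigma_M^2=\frac{\|Y\|^2-\langle P_1Y,P_2Y\rangle}{N-\operatorname{tr}(P_1P_2)}. \tag{5}$$

**THEOREM 6.** *There are $M_0$ and $C$ such that, for $M_0\le M\le\sqrt{n/2}$, (5) is a local difference estimator with two schemes per site and length at most $4(2M)^d$, and*

$$\sup_{g\in\mathcal G_k}\Delta_N(\hat\sigma_M^2,g)\le C\{M^{-2d}+N(M^2/n)^{4k}\}.$$

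*For even $n$, a variant with one scheme per site satisfies the same bounds.*

Taking $M$ to be a small multiple of $\min(r^{1/d},n^{\alpha/2})$ gives excess $O(r^{-2}+N^{-\alpha})$ for large $r$ and $n$. In particular, for even $n$ the logarithm in Theorem 4 disappears when the single scheme may vary with location.

### 4.2. Numerical values

Table 1 compares Example 2 with the classical cross, which consists of optimal segments of lengths $(r\pm1)/2$ along the two axes. The entries are calculated from the formulas, not simulated.

If the two partial derivatives of a smooth $g$ are orthonormal in $L^2[0,1]^2$, Taylor expansion gives the bias $\kappa_0n^{-2}+o(n^{-2})$, where $\kappa_0=-\frac12\sum_va_v|v|^2$.

**Table 1.** Excess and bias constant for $d=2$

| Length $r$ | 5 | 9 | 13 | 25 | 49 |
|---|---|---|---|---|---|
| $\Delta$, cross | 1/5 | 1/9 | 1/13 | 1/25 | 1/49 |
| $\Delta$, Example 2 | 1/6 | 1/13 | 1/22 | 1/61 | 1/193 |
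| Lower bound | 1/9 | 1/25 | 1/49 | 1/169 | 1/625 |
| $\kappa_0$, cross | 1.9 | 4.7 | 8.9 | 29.4 | 106.4 |
| $\kappa_0$, Example 2 | 1.8 | 3.6 | 6.1 | 17.6 | 58.5 |

For such signals Example 2 improves both quantities. Using more straight lines would reduce the bias of the cross, but by Theorem 2 not its excess.

## 5. Conclusions

The smallest loss of efficiency for a difference estimator of length $r$ on a regular grid is asymptotically $4/r^2$. The familiar value $1/r$ results from restricting attention to segments. With location-dependent weights and $k>d/4$, the new law holds uniformly over $\mathcal G_k$ whenever $r\to\infty$ and $r^2=o(N^\alpha)$.

Two questions remain open for the translation invariant estimators of Definition 1. We have not determined the best constant for $2\le L\le6$, and we do not know whether the factor $\log^2r$ is needed for $L=1$.

## 6. Appendix: Proofs

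We write $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|$ for the Euclidean or operator norm.

Every estimator considered is $Y'UY$, where $U$ is positive semidefinite, $\operatorname{tr}U=1$ and $U\mathbf 1=0$. Identify $g$ with its vector of grid values, and put

$$b=g'Ug,\qquad\Omega_0=N\sum_x(u_{xx}-N^{-1})^2,\qquad\Omega_1=2N\sum_{x\ne y}u_{xy}^2 .$$

Expanding the square and using $\mathbf 1'Ug=0$ gives

$$\Delta_N=\Omega_1+(\gamma_4-1)\Omega_0+\frac{Nb^2}{\sigma^4}+\frac{4N\|Ug\|^2}{\sigma^2}+\frac{4N\gamma_3}{\sigma}\sum_x(u_{xx}-N^{-1})(Ug)_x. \tag{6}$$

Since $\|Ug\|^2\le\|U\|b$ and $b\le Nb^2+N^{-1}$, it follows that

$$|\Delta_N-\Omega_1|\le C_0\{\Omega_0+(1+N\|U\|)(Nb^2+N^{-1})\}, \tag{7}$$

where $C_0$ depends only on $\sigma,\gamma_3,\gamma_4$.

**Proof of Theorem 1.** The entry $u_{xy}$ vanishes unless $y-x$ lies in a fixed finite set, and it is always $O(N^{-1})$. Except for $O(N/n)$ sites $x$ near the edge, $Nu_{xy}=a_{y-x}+O(n^{-1})$. Hence $\Omega_1=\Delta+O(n^{-1})$, $\Omega_0=O(n^{-1})$ and $N\|U\|=O(1)$. Taylor's formula gives $b=O(n^{-2k})$, so $Nb^2=O(n^{d-4k})=O(n^{-1})$. Now apply (7). □

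**Proof of Theorem 2 and Theorem 3(a).** From $h(0)=0$ and $a_0=1$ we get $\sum_{v\ne0}a_v=-1$. If $\nu$ of the $a_v$ are negative, their absolute values sum to at least one. By the Cauchy–Schwarz inequality, $\Delta\ge2/\nu$.

For segments $\nu\le2r$. Equality in Theorem 2 is attained by the Fejér–Riesz factor of $1-r^{-1}\sum_{j=1}^r\cos jt$.

In general, $a_v<0$ requires two weights of opposite sign at lag $v$ in one scheme. Scheme $l$ has at most $2\lfloor(r_l+1)^2/4\rfloor$ such ordered pairs. This gives the first inequality in (a). It also gives $\nu\le2r$ when all $r_l\le2$. The second inequality follows by induction from $(s+1)^2+(t+1)^2\le(s+t+1)^2$ for $s,t\ge1$. □

**LEMMA 1.** *The quantity $\Delta_{L,k}(r)$ does not depend on $d$, and $\Delta_{L,k}(r+L(k-1))\le\Delta_{L,1}(r)$.*

*Proof.* For a large integer $B$, the linear map $j\mapsto(\sum_pj_pB^{p-1},0,\dots,0)$ from $\mathbb Z^d$ to $\mathbb Z^{d'}$ is injective on $\bigcup_l(J_l-J_l)$. It therefore preserves lengths and merely relabels the $a_v$. Being linear, it also preserves the order. This proves the first assertion, and we may take $d=1$.

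Translate a given scheme so that $0\in J$. For large $B$, add weights $c_0,\dots,c_{k-1}$ at $0,B,\dots,(k-1)B$, where

$$\sum_{p=0}^{k-1}c_pp^\ell=-B^{-\ell}\sum_jw_jj^\ell,\qquad \ell=0,\dots,k-1 .$$

The new vector annihilates polynomials of degree less than $k$ and uses $k-1$ more points. The right side is zero for $\ell=0$ and $O(B^{-1})$ otherwise, so this Vandermonde system gives $c_p=O(B^{-1})$. Do this for each scheme and renormalize. Then $h$ changes uniformly by $O(B^{-1})$, and by (3) so does $\Delta$. Let $B\to\infty$. □

**Proof of Theorem 3(b).** By Lemma 1 it suffices to work with $d=2$, $k=1$ and length $r'$. Let $p=\lfloor\sqrt{r'/2}\rfloor-4\ge2$, $m=p^2$ and

$$h(\theta)=1-\operatorname{Re}\{D_m(\theta_1)\overline{D_m(\theta_2)}\}.$$

Here $a_0=1$, and there are $2m^2$ further non-zero coefficients, each equal to $-1/(2m^2)$. Thus $2\|h-1\|_2^2=p^{-4}$.

Write $F_m=|D_m|^2$. By (4),

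$$h=\tfrac12|D_m(\theta_1)-D_m(\theta_2)|^2+\tfrac12\{1-F_m(\theta_1)\}+\tfrac12\{1-F_m(\theta_2)\}.$$

The first term is a scheme of length $2p^2-1$. Since $F_m(t)=F_p(t)F_p(pt)$, a second application of (4) yields

$$1-F_m(t)=\tfrac12\{F_p(t)-F_p(pt)\}^2+\tfrac12\{1-F_p(t)^2\}+\tfrac12\{1-F_p(pt)^2\}.$$

The polynomial $F_p(t)-F_p(pt)$ has $4p-4$ terms. By the Fejér–Riesz theorem, $1-F_p(t)^2=|A(t)|^2$ where $A$ has at most $2p-1$ terms, and then $1-F_p(pt)^2=|A(pt)|^2$. All these polynomials have real coefficients and vanish at zero.

We obtain seven schemes, of total length at most

$$2p^2-1+2\{(4p-5)+2(2p-2)\}\le2(p+4)^2\le r'.$$

Finally, $p\ge\sqrt{r'/2}-5$. □

**Proof of Theorem 3(c).** We have $r-2(k-1)\ge r/2$, and von Neumann's scheme has excess one. By Lemma 1 it is therefore enough to find, for large $q$, two schemes of order one with total length $O(q)$ and excess $O(q^{-2})$.

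Let $K$ be a Jackson kernel: a non-negative even trigonometric polynomial of degree at most $q$, with mean one and $\int_{-\pi}^\pi|t|K(t)\,dt\le C/q$ (DeVore and Lorentz (1993), Chapter 7). Let $v$ be its convolution with $\operatorname{sgn}(\sin t)$, and put $u=v^2$. Then $v$ is odd, $u$ is even, $|v|\le1$, and $\|v-\operatorname{sgn}\sin\|_1\le C/q$.

Factor $1-u^2=|A|^2$ and $1-v^2=|B|^2$ with real coefficients. After changing signs and shifting frequencies, we may assume that $A(0)=B(0)=1$ and that both have only positive frequencies. Since $1-u^2\le2(1-v^2)\le4(1-|v|)$, both $\|A\|_2^2$ and $\|B\|_2^2$ are $O(1/q)$. Set

$$\sqrt2\,Q_1=A(\theta_1)-B(\theta_2),\qquad\sqrt2\,Q_2=u(\theta_1)+iv(\theta_2).$$

These have $O(q)$ real coefficients and vanish at zero. Moreover $h=1-\operatorname{Re}\{A(\theta_1)\overline{B(\theta_2)}\}$ has mean one. Hence $\Delta\le2\|A\|_2^2\|B\|_2^2=O(q^{-2})$. □

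**Proof of Theorem 4 and Theorem 3(d).** We construct a sum of three univariate functions which vanishes at the origin and has modulus almost one outside a small neighbourhood of it. Constants depend only on $k$.

*Step 1: two arcs of the unit circle.* Put

$$\Phi_+(z)=\exp\{\tfrac{\pi i}3\tanh^{2k+1}z\},\qquad\Phi_-(z)=-\exp\{-\tfrac{2\pi i}3\tanh^{2k+1}z\}.$$

On the real line both have modulus one, satisfy $\Phi_\pm(-t)=\overline{\Phi_\pm(t)}$, and run from $e^{-\pi i/3}$ to $e^{\pi i/3}$. Near zero, $\Phi_\pm(z)=\pm1+O(|z|^k)$. On the strip $|\operatorname{Im}z|\le\pi/4$ they are analytic and bounded, and

$$V_\pm(z):=\Phi_\pm(z)-\tfrac12-\tfrac{i\sqrt3}2\operatorname{sgn}(\operatorname{Re}z)=O(e^{-2|\operatorname{Re}z|}).$$

Let $\psi$ be the $2\pi$-periodic sawtooth function, equal to $\operatorname{sgn}t-t/\pi$ for $|t|<2\pi$. With $M=q/\{2(k+2)\log q\}$, define

$$A_\pm(t)=\tfrac{i\sqrt3}2\psi(t)+\sum_{p\in\mathbb Z}V_\pm\{M(t+2\pi p)\}. \tag{8}$$

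The jumps cancel. Indeed, for $|t|<2\pi$,

$$A_\pm(t)=\Phi_\pm(Mt)-\tfrac12-\tfrac{i\sqrt3}{2\pi}t+\rho_\pm(t),$$

where $\rho_\pm$ collects the terms with $p\ne0$. This remainder is analytic for $|\operatorname{Re}t|<2\pi$, $|\operatorname{Im}t|\le\pi/(4M)$, and it is $O(e^{-2\pi M})$ when also $|\operatorname{Re}t|\le\pi$.

So $A_\pm$ is periodic, analytic and uniformly bounded on $|\operatorname{Im}t|\le\pi/(4M)$. Its Fourier coefficients satisfy $|c_j|\le Ce^{-\pi|j|/(4M)}$. They are real because $A_\pm(-t)=\overline{A_\pm(t)}$.

*Step 2: truncation.* For $0\le\ell<k$,

$$\sum_{|j|>q}|j|^\ell|c_j|\le Cq^{\ell+1}e^{-\pi q/(4M)}\le Cq^{-2}.$$

Cauchy's estimate also gives $\rho_\pm^{(\ell)}(0)=O(q^{-2})$. Truncate the Fourier series of $A_\pm$ at degree $q$. Its derivatives of order less than $k$ at zero are then within $O(q^{-2})$ of those of

$$\lambda_\pm(t)=\pm1-\tfrac12-\tfrac{i\sqrt3}{2\pi}t .$$

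Change $c_0,\dots,c_{k-1}$ by $O(q^{-2})$ to make these derivatives agree exactly. This is a real Vandermonde system, since $i^{-\ell}\lambda_\pm^{(\ell)}(0)$ is real. The resulting polynomials $B_\pm$ satisfy $\|B_\pm-A_\pm\|_\infty=O(q^{-2})$. Put

$$Q(\theta)=\tfrac12+B_+(\theta_1)+B_+(\theta_2)+B_-(-\theta_1-\theta_2).$$

Its coefficients are real and supported on the star. Since

$$\tfrac12+\lambda_+(\theta_1)+\lambda_+(\theta_2)+\lambda_-(-\theta_1-\theta_2)=0,$$

we have $Q(\theta)=O(|\theta|^k)$.

*Step 3: the modulus.* Let $t_1,t_2,t_3\in(-\pi,\pi)$ represent $\theta_1,\theta_2,-\theta_1-\theta_2$ modulo $2\pi$. Ignoring a null set, they are non-zero and have distinct absolute values. Let $t_*$ be the smallest in absolute value. We use the classical identity for the carry in addition, in the form

$$\psi(t_1)+\psi(t_2)+\psi(t_3)=\operatorname{sgn}t_*. \tag{9}$$

To check it, suppose first that $t_1+t_2+t_3=0$. Then the linear parts cancel, and the two numbers other than $t_*$ have opposite signs. If instead the sum is $\pm2\pi$, all three numbers have the same sign and the left side is $\pm3\mp2$.

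By the triangle inequality on the circle, the two numbers other than $t_*$ have absolute value at least $|\theta|_\infty/2$. Hence (8) and (9) give, with the sign belonging to $t_*$,

$$\begin{aligned}Q(\theta)&=\tfrac12+\tfrac{i\sqrt3}2\operatorname{sgn}t_*+V_\pm(Mt_*)+O(e^{-M|\theta|_\infty}+q^{-2})\\&=\Phi_\pm(Mt_*)+O(e^{-M|\theta|_\infty}+q^{-2}).\end{aligned}$$

As $|\Phi_\pm|=1$, integration over the two coordinates yields $\||Q|^2-1\|_2=O(1/M)$. In particular $\|Q\|_2^2=1+O(1/M)$, so $Q/\|Q\|_2$ has excess $O(M^{-2})$. This proves Theorem 4.

Theorem 3(d) follows from the case $k=1$ and Lemma 1, with von Neumann's scheme covering bounded $r$. □

**LEMMA 2.** *Partition $\Lambda$ into boxes of side at most $D$. Let $W$ be positive semidefinite and block diagonal for this partition, and let it annihilate polynomials of degree less than $k$ on each box. Suppose that $\|W\|\le H$ and $\|W-I\|_F^2\le N\epsilon$, where $\epsilon\le1/4$. Then $Y'WY/\operatorname{tr}W$ satisfies*

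$$\sup_{g\in\mathcal G_k}\Delta_N\le\frac{2\epsilon}{(1-\sqrt\epsilon)^2}+\frac{4C_0}N\sum_x(W_{xx}-1)^2+C_H\{N(D/n)^{4k}+N^{-1}\}.$$

*Proof.* By the Cauchy–Schwarz inequality, $\operatorname{tr}W\ge N(1-\sqrt\epsilon)\ge N/2$. Therefore

$$\Omega_1\le\frac{2\epsilon}{(1-\sqrt\epsilon)^2},\qquad\Omega_0\le\frac4N\sum_x(W_{xx}-1)^2,\qquad N\|U\|\le2H.$$

Subtracting a Taylor polynomial from $g$ on each box gives $b\le CH(D/n)^{2k}$. Apply (7). □

**Proof of Theorem 5, lower bound.** As in the proof of Theorem 3(a), $U$ has at most $N(r+1)^2/2$ negative entries. Its off-diagonal entries sum to $-1$. Hence $\Omega_1\ge4/(r+1)^2$, and (6) with $g=0$ gives the first bound.

For the second, let $\lambda=\lceil n^{1-\alpha}\rceil\le n$. The vectors

$$z_j(x)=N^{-1/2}e^{2\pi i\langle j,x\rangle/n},\qquad j\in\{0,\dots,\lambda-1\}^d,$$

are orthonormal. Suppose first that $z_j^*Uz_j\le1/(2N)$ for every $j$. Then

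$$\Omega_0+\Omega_1/2=N\|U-I/N\|_F^2\ge\lambda^d/(4N)\ge N^{-\alpha}/4,$$

and we again take $g=0$, using $\gamma_4>1$.

Otherwise, for some $j$, the real or imaginary part of $(2\pi\lambda)^{-k}e^{2\pi i\langle j,t\rangle}$ is a function $g\in\mathcal G_k$ with $b\ge(2\pi\lambda)^{-2k}/4$. For one of $g$ and $-g$, the last term in (6) is non-negative. For that function, $\Delta_N\ge Nb^2/\sigma^4\ge cN^{-\alpha}$, because $Nn^{-4k(1-\alpha)}=N^{-\alpha}$. □

**Proof of Theorem 5, upper bound.** Fix $0<\eta<1/2$. It suffices to prove the bound with $4(1-\eta)^{-4}$ in place of $4+\eta$. We shall choose a large integer $S$, and then require $r\ge r_\eta$ with $r_\eta\ge k$ large. Constants $C$ may depend on $\eta$, but not on $S$, $r$ or $n$. Put

$$m=\lfloor(1-\eta)r/2\rfloor,\qquad s=\lfloor\{2(1-\eta)m^2\}^{1/d}\rfloor .$$

Assume first that $r\le S^{-d/2}N^{\alpha/2}$, so that $Ss\le n^\alpha$.

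*Step 1: blocks and boxes.* Cut each axis into $\lfloor n/s\rfloor$ intervals whose lengths differ by at most one. These lengths lie between $s$ and $s(1+1/S)+1$. Join consecutive intervals into runs of $S$ to $2S$ intervals. Call products of intervals *blocks* and products of runs *boxes*.

For large $S$ and $r$, the size $\beta$ of each block satisfies

$$m^2/2\le s^d\le\beta\le(2-\eta)m^2 .$$

Let $\Pi$ be the projection onto vectors that are constant on each block. Then $\|\Pi\|_F^2\le N/s^d$.

*Step 2: a decomposition of $I-\Pi$.* Split each block into $\lceil\beta/m\rceil$ non-empty groups of at most $m$ points. Let $\mathcal P$ be the space of polynomials of degree less than $k$, and let $\kappa=\dim\mathcal P$. We use three types of vectors.

(i) For each group $G$, take an orthonormal basis of $\mathbb R^G\ominus\mathcal P|_G$, constructed as in Alpert (1993). Halve $G$ recursively down to single points. At a split $F=F'\cup F''$, take an orthonormal basis of $(\mathcal P|_{F'}\oplus\mathcal P|_{F''})\ominus\mathcal P|_F$, which has at most $2\kappa$ elements. The support sizes of all these vectors sum to at most $C(\#G)\log m$.

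(ii) For each group $G$, take an orthonormal basis of the orthogonal complement of the constants in $\mathcal P|_G$. Include $\rho=\lceil\eta m/(4\kappa)\rceil$ copies of each basis vector, multiplied by $\rho^{-1/2}$.

(iii) For each pair of groups $G,G'$ in one block, take
$$\Big(\frac{\#G\,\#G'}{\beta}\Big)^{1/2}\Big(\frac{\mathbf 1_G}{\#G}-\frac{\mathbf 1_{G'}}{\#G'}\Big).$$

The decomposition of a sum of squares within and between groups gives $\sum_www'=I-\Pi$. Vectors of types (ii) and (iii) have at most $2m$ non-zero entries and satisfy $\|w\|^2\le C/m$. Hence $\|w\|_1\le C$ for these vectors.

As $r\to\infty$, a block has at most $(\eta/4+o(1))\beta$ vectors of type (ii) and at most $(1-\eta/2+o(1))\beta$ of type (iii). Give each of them its own site in the block. Vectors of type (i) have at most $r/2$ non-zero entries each, so they can be packed into $O(\beta\log m/r)+1=o(\beta)$ further sites, with length at most $r$ per site. The block has enough sites when $r$ is large.

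*Step 3: correcting the moments.* Vectors of type (i) already annihilate $\mathcal P$. We correct the others by adding at most $\eta r$ entries to each, which keeps the length at most $r$.

Fix a box and let $B$ be its number of points, so that $m^2/2\le B\le CS^dm^2$. Let $p_1,\dots,p_\kappa$ be the monomials in coordinates that map the box to the unit cube, regarded as vectors supported on the box. Put $\tau_w^2=\sum_a\langle w,p_a\rangle^2$. Each $p_a$ varies by at most $C/S$ on a block. Therefore

$$\tau_w\le C,\qquad\sum_w\tau_w^2=\sum_a\|(I-\Pi)p_a\|^2\le CB/S^2. \tag{10}$$

Divide the box as evenly as possible into $q^d$ rectangular strata, where $q=\lfloor(\eta r)^{1/d}\rfloor$. Choose one uniform point independently from each stratum, and call the resulting set $Z$. For distinct $x,y$ in the box,

$$P(x\in Z)\le Cm/B,\qquad P(x,y\in Z)\le Cm^2/B^2. \tag{11}$$

For every outcome, the matrix $\Gamma_{aa'}=q^{-d}\sum_{x\in Z}p_a(x)p_{a'}(x)$ is within $O(1/q)$ of the Gram matrix of the monomials on the unit cube. Its inverse is thus bounded for large $r$. The vectors

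$$\phi_a=q^{-d}\sum_{a'}(\Gamma^{-1})_{aa'}\,p_{a'}\mathbf 1_Z$$

are dual to $p_1,\dots,p_\kappa$ and have entries bounded by $C/m$.

For each $w$ of type (ii) or (iii) in the box, use an independent copy of $Z$ and put $\delta_w=\sum_a\langle w,p_a\rangle\phi_a$. Then $w-\delta_w$ annihilates $\mathcal P$, and

$$\|\delta_w\|_\infty\le C\tau_w/m,\qquad\|\delta_w\|^2\le C\tau_w^2/m .$$

Replacing each $w$ by $w-\delta_w$ changes $I-\Pi$ on this box by

$$\Xi=\sum_w\Xi_w,\qquad\Xi_w=\delta_w\delta_w'-w\delta_w'-\delta_ww'.$$

*Step 4: the size of the correction.* By independence,

$$E\|\Xi\|_F^2\le\|E\Xi\|_F^2+\sum_wE\|\Xi_w\|_F^2 .$$

Since $\|\Xi_w\|_F\le C\tau_w/m$, the last sum is at most $CB/(mS)^2$ by (10).

By (10) and (11), the matrix $\sum_wE\delta_w\delta_w'$ has diagonal entries at most $C/(mS^2)$, and off-diagonal entries at most $C/(BS^2)$ in absolute value. Its squared Frobenius norm is therefore at most $C(B/m^2+1)/S^4$.

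The law of $Z$ does not depend on $w$, and vectors of type (i) are orthogonal to the $p_a$. Hence

$$\sum_ww\,(E\delta_w)'=\sum_a(I-\Pi)p_a\,(E\phi_a)'.$$

By (11), $\|E\phi_a\|^2\le C/B$. By (10), this matrix has squared Frobenius norm at most $C/S^2$.

Altogether $E\|\Xi\|_F^2\le CB/(mS)^2$. In each box, fix an outcome for which $\|\Xi\|_F^2$ satisfies this bound.

*Step 5: the risk.* Let $W$ be the sum of the outer products of all vectors after correction, discarding any that are zero. Then

$$\|W-I\|_F\le\sqrt N\Big(s^{-d/2}+\frac C{mS}\Big),\qquad\frac1N\sum_x(W_{xx}-1)^2\le\frac C{m^4}+\frac C{m^2S^2}.$$

Working box by box also gives $\|W\|\le1+CS^{d/2}$. The boxes have side $D\le6Ss\le6n^\alpha$, and $s^d/r^2\to(1-\eta)^3/2$ as $r\to\infty$. Choose first $S$ and then $r_\eta$ large. Lemma 2 gives

$$\Delta_N^*(r)\le4(1-\eta)^{-4}r^{-2}+C_\eta N^{-\alpha}.$$

It remains to treat $r>r_N:=\lfloor S^{-d/2}N^{\alpha/2}\rfloor$. If $r_N\ge r_\eta$, then $\Delta_N^*(r)\le\Delta_N^*(r_N)\le C_\eta N^{-\alpha}$. Otherwise $n$ ranges over a finite set. The binomial scheme of order $k$ is defined for $n>k$ and has bounded risk over $\mathcal G_k$, so enlarging $C_\eta$ covers these cases. □

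**Proof of Theorem 6.** A univariate polynomial of degree less than $k$ on $m$ equidistant points satisfies

$$\max_jp(j)^2\le C_km^{-1}\sum_jp(j)^2 .$$

For large $m$ this follows from equivalence of norms and convergence of Riemann sums, and for bounded $m$ it is trivial. Taking tensor products shows that all entries of $P_1$ and $P_2$ are $O(M^{-d})$.

Cells from the two partitions share at most $2^d$ points. Consequently

$$\|P_1P_2\|_F^2=\operatorname{tr}(P_1P_2)=\sum_{x,y}(P_1)_{xy}(P_2)_{xy}\le CNM^{-2d}. \tag{12}$$

Let $\zeta=e^{\pi i/3}$ and $T=I-\zeta P_1-\bar\zeta P_2$. Since $\zeta+\bar\zeta=\zeta\bar\zeta=1$, the matrix $T$ annihilates polynomials of degree less than $k$ on each product of long intervals, and

$$T^*T=I+\bar\zeta^2P_1P_2+\zeta^2P_2P_1. \tag{13}$$

For real $Y$ this gives $\|TY\|^2=\|Y\|^2-\langle P_1Y,P_2Y\rangle$. The real and imaginary parts of a row of $T$ provide two schemes, each with at most $2(2M)^d$ entries.

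Write $\|TY\|^2=Y'WY$ with $W$ real and symmetric. By (12) and (13), $\|W-I\|_F^2\le CNM^{-2d}$ and $\|W\|\le3$. Lemma 2 with $D=2M^2$ proves the risk bound, because $N^{-1}\le M^{-2d}$.

For even $n$, form the complex observations

$$\tilde Y_x=Y_{(2x_1-1,x_2,\dots,x_d)}+iY_{(2x_1,x_2,\dots,x_d)}$$

on the $(n/2)\times n\times\dots\times n$ grid, and construct $T$ for that grid. Then $\|T\tilde Y\|^2$ is a sum of $N$ squared real contrasts, each with at most $4(2M)^d$ entries. Its matrix $W$ is the real representation of $T^*T$, so

$$\|W\|\le3,\qquad\|W-I\|_F^2=2\|T^*T-I\|_F^2\le CNM^{-2d}.$$

Apply Lemma 2 with $D=4M^2$. □
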